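\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ep}{\varepsilon}
\newcommand{\RDF}{\mathit{RDF}}
\newcommand{\RDFq}{\mathit{RDF}^{\forall\exists}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\slp}{sl}

\title{Deciding fragments of real analysis with monadic quantifiers:\\
differentiable functions with either convexity or products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the quantifier-free theory $\RDF^+$ of continuously differentiable
real functions with sums and products of functions, and with arbitrarily
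nested quantifiers over points of the line. Quantification is monadic: bound
variables may be compared with one another, and any other atom containing a
bound variable $\xi$ is a polynomial sign condition on
$\xi,f_1(\xi),\dots,f_n(\xi)$ and unquantified parameters. Monotonicity,
convexity and derivative bounds are asserted over intervals with unquantified
ends.

We prove that satisfiability is decidable for two classes: formulas whose
function terms are linear, and formulas with arbitrary products in which
convexity and concavity occur only negatively. The first class contains
$\RDF^+$ and its additive extension $\RDF^*$. In both, the function variables
can be effectively eliminated, leaving a formula of Tarski's algebra.
Functions range over all of $C^1(\R)$, so formulas can force infinite
oscillation or Cantor sets of zeros. Three slight relaxations of the rules on
bound variables each lead to undecidability.

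\smallskip\noindent
\textbf{Key words:} Decidable theories, functions of a real variable, monadic
logic of order, semialgebraic geometry.\\
\textbf{MS Classification 2020:} 03B25, 14P10, 26A06.
\end{abstract}

\tableofcontents

\section*{Introduction}

This paper carries a decidability theorem of Buriola, Cantone, Cincotti,
Omodeo and Spart\`a \cite{source} beyond quantifier-free formulas and beyond
linear operations on functions. Their theory $\RDF^+$ speaks of real numbers
and $C^1$ functions. Over an interval of any kind, it can compare two
functions, bound a derivative by a number, and assert monotonicity or
convexity.

That theorem belongs to a line of extensions of Tarski's elementary algebra of
the reals (EAR) \cite{Tarski} which began with continuous functions
\cite{CFOS,CCG}. The theory $\RDF^*$ \cite{sum} adds sums and scalar multiples
of functions, and the theories $\RDF^n$ \cite{higher} add higher derivatives.
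All these languages are quantifier-free, and none multiplies functions;
products are proposed as a further direction in \cite{source}.

Our language $\RDFq$ has products, together with quantifiers of any
alternation depth over \emph{point variables}. A point variable $\xi$ may be
compared with another one, or occur in a polynomial sign condition on $\xi$
and the values of the functions at $\xi$. Theorem~\ref{thm:main} shows that
function variables can be eliminated, and hence that satisfiability is
decidable, under either of two assumptions:
\begin{itemize}
\item[(a)] the function terms are linear; this covers all of $\RDF^+$ and
$\RDF^*$;
\item[(b)] convexity and concavity occur only negatively, while products are
unrestricted, also under monotonicity predicates and derivative bounds.
\end{itemize}
We do not treat higher derivatives, nor the unrestricted combination of
products with convexity.

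The earlier algorithms interpolate finitely many points by functions of a
fixed shape. This cannot work here, since a formula may force two graphs to
cross infinitely often. We view the unknown functions as one curve in $\R^n$,
which colours the line by the signs of finitely many polynomials. Cutting out
repetitions leaves boundedly many places where the curve needs attention. At
each of them we describe the possible colourings by a finite structure that
depends semialgebraically on the parameters. A model is then recovered from a
simple curve by small smooth perturbations. In case (a) the repetitions are
cut out along chords. In case (b) chords are replaced by monotone arcs inside
semialgebraic sets.

\begin{center}------------\end{center}

Section~\ref{sec:theory} presents the language and
Section~\ref{sec:alg} the algorithm. Section~\ref{sec:corr} contains the
proofs. Section~\ref{sec:final} discusses related work and the limits of the
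result.

\section{The $\RDFq$ Theory}\label{sec:theory}

\subsection{Syntax and semantics}

There are \emph{numerical variables} $u,v,\dots$, \emph{function variables}
$f,g,\dots$, and \emph{point variables} $\xi,\eta,\zeta,\dots$\,.

\begin{definition}
\textsc{Numerical terms} $s,t$ and \textsc{function terms} $F,G$ are given by
\[
t::=u\mid 0\mid 1\mid s\pm t\mid s\cdot t\mid F(t)\mid D[F](t),
\qquad
F::=f\mid \id\mid t\mid F\pm G\mid F\cdot G .
\]
Neither kind contains point variables. A function term is \textsc{linear} if
it has degree at most one as a polynomial in $\id$ and the function variables,
numerical terms being regarded as coefficients.
\end{definition}

\begin{definition}
The \textsc{atoms} are:
\begin{itemize}
\item \emph{numerical atoms} $s=t$ and $s>t$;
\item \emph{order atoms} $\xi=\eta$ and $\xi<\eta$;
\item \emph{value atoms} $F(\xi)=0$ and $F(\xi)>0$;
\item \emph{shape atoms} $\mathrm{Up}(F)_A$, $\mathrm{Down}(F)_A$,
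$\mathrm{Convex}(F)_A$, $\mathrm{Concave}(F)_A$, their four strict variants,
and $(D[F]\bowtie t)_A$ with ${\bowtie}\in\{=,<,>,\le,\ge\}$.
\end{itemize}
Here $A$ is an open, closed or half-open interval whose ends are numerical
terms or $\pm\infty$. \textsc{Formulas} are built from atoms by connectives
and by quantifiers on point variables. In an input formula all point variables
are bound.
\end{definition}

Numerical and point variables range over $\R$, and function variables over
$C^1(\R)$. The symbol $\id$ denotes the identity, a numerical term used as a
function term denotes a constant function, and the operations on functions are
pointwise. A shape atom states that $F$ is nondecreasing, nonincreasing, convex
or concave on $A$ (strictly, for the strict variants), or that $F'\bowtie t$
throughout $A$.

\begin{definition}\label{def:adm}
A formula is \textsc{admissible} if at least one of the following holds:
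\begin{itemize}
\item[(a)] the term $F$ of each value atom and each shape atom is linear;
\item[(b)] in its negation normal form, every convexity or concavity atom,
strict or not, is negated.
\end{itemize}
\end{definition}

\subsection{Expressing facts of analysis in $\RDFq$}

We write $F(\xi)>G(\xi)$ for $(F-G)(\xi)>0$, and $\xi<t$ for $(t-\id)(\xi)>0$,
and so on. The comparison $(F>G)_A$ abbreviates
$\forall\xi\,(\xi\in A\to F(\xi)>G(\xi))$, and likewise for $=$ and $\ge$.
Thus all formulas of $\RDF^+$ and $\RDF^*$ satisfy (a). When we test validity,
condition (b) applies to the negated formula: convexity may then be a
conclusion, but not a hypothesis.

\begin{example}
The reciprocal of a positive nondecreasing function is nonincreasing:
\[
(f>0)_A\wedge(f\cdot g=1)_A\wedge\mathrm{Up}(f)_A\ \to\ \mathrm{Down}(g)_A .
\]
\end{example}

\begin{example}
A function that changes sign has a first zero:
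\[
a<b\wedge f(a)<0<f(b)\ \to\
\exists\xi\,\bigl(a<\xi<b\wedge f(\xi)=0\wedge
\forall\eta\,(a\le\eta<\xi\to f(\eta)<0)\bigr).
\]
\end{example}

\begin{example}\label{ex:osc}
The formula
\[
\mathrm{Osc}(F):\qquad \forall\xi\,\exists\eta\,\exists\zeta\,
\bigl(\xi<\eta<\zeta\wedge F(\eta)>0\wedge F(\zeta)<0\bigr)
\]
says that $F$ keeps changing sign. One can also say that the zero set of $F$
is nonempty and bounded, has no isolated point and contains no interval, that
is, that it is a Cantor set.
\end{example}

\section{The Decision Algorithm}\label{sec:alg}

Call a set or relation \emph{effective} if it is semialgebraic and an EAR
formula defining it can be computed from the input. A \emph{colouring} of an
interval is a map to a finite set. Sentences about colourings are first-order,
with $<$ and one unary predicate for each colour.

\begin{definition}
An \textsc{interval problem} consists of:
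\begin{itemize}
\item finitely many integer polynomials $\pi(p,z)$ in parameters $p$ and
coordinates $z=(z_1,\dots,z_n)$;
\item sets of indices $1\in M_2\subseteq M_1\subseteq M$ and
$V_1\subseteq V$, with $M\cap V=\emptyset$;
\item a sentence $\theta$ whose colours are the sign vectors of the $\pi$'s;
\item an indication, for each of the two ends, of whether it is finite.
\end{itemize}
The problem is \textsc{linear} if each $\pi$ has degree at most one in $z$, and
\textsc{monotone} if $V=\emptyset$.

A \textsc{trajectory} is a $C^1$ map $\gamma\colon{]a,b[}\to\R^n$ with
$\gamma_1(x)=x$ which extends in a $C^1$ way to each finite end, and such that
on $]a,b[$ the coordinate $\gamma_i$ is nondecreasing for $i\in M$, strictly
increasing for $i\in M_1$, of positive derivative for $i\in M_2$, convex for
$i\in V$, and strictly convex for $i\in V_1$. Its \textsc{jet} at $x$ is
$(\gamma(x),\gamma'(x))$. It is a \textsc{solution} for $p$ if the colouring
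of $]a,b[$ by the signs of the $\pi(p,\gamma(x))$ satisfies $\theta$.
\end{definition}

\begin{proposition}\label{prop:int}
For a linear or monotone interval problem, the existence of a solution is an
effective condition on $p$ and on the jets prescribed at the finite ends.
\end{proposition}

The required EAR formula is constructed in Section~\ref{sec:proof}.

\subsection{The algorithm}

Let $\varphi$ be admissible and in negation normal form. Each step below may
branch into finitely many alternatives. New numerical variables are understood
existentially.

\begin{enumerate}
\item \textsc{Flattening.}
Expand the numerical terms $F(t)$ and $D[F](t)$ by the sum and product rules,
and name subterms by new variables. Apart from conjuncts $w=f(u)$ and
$w=D[f](u)$, all numerical terms are then polynomials in numerical variables,
and all finite interval ends are variables.

Next choose a subset of the occurring literals that contain no point variable.
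Conjoin them to the formula, replace their old occurrences by \emph{true}, and
replace the other such literals by \emph{false}. A negation normal form is
monotone in its literals, so the disjunction over all choices is equivalent to
the formula. Each alternative is a conjunction of literals and of one sentence
$\Theta$ made of order atoms and value atoms.

\item \textsc{Removal of negated shape atoms.}
As in \cite{source}, replace each of them by a condition on new witnesses in
its interval: one for a derivative bound, two for monotonicity, three for
convexity or concavity. For instance, $\neg\mathrm{Convex}(F)_A$ becomes
\[
u_1,u_3\in A\ \wedge\ u_1<u_2<u_3\ \wedge\
(F(u_2)-F(u_1))(u_3-u_1)>(F(u_3)-F(u_1))(u_2-u_1).
\]
Flatten the new terms.

\item \textsc{Subdivision of the line.}
The \emph{domain variables} are the numerical variables used as arguments of
functions or as interval ends; add one if there is none. Choose their order and
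their equalities. They cut $\R$ into points and open \emph{elementary
intervals}. Introduce variables for the value and derivative of every function
variable at each of these points, and use them for all terms $f(u)$ and
$D[f](u)$.

Replace each shape atom on $A$ by the same atom on the elementary intervals
contained in $A$. For a derivative bound, add the numerical conditions at the
domain points of $A$.

The sentence $\Theta$ concerns the colouring of $\R$ by the signs of its
function terms. Choose a colour for each domain point, and a type
(Section~\ref{sec:tools}) for each elementary interval, so that their
concatenation satisfies $\Theta$. The colours of the points are numerical
conditions.

\item \textsc{Elimination of function variables.}
On an elementary interval take as coordinates $x$, the function variables, and
one coordinate for each shape atom, a derivative equality counting as two
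inequalities. This last coordinate stands for $\pm F$ or $\pm(F-t\cdot\id)$,
and its index is put into the appropriate sets among $M,M_1,M_2,V,V_1$. Let
$\theta$ state the chosen type, and state that the equations defining the added
coordinates hold everywhere.

This interval problem is linear in case (a) and monotone in case (b). Its end
jets are polynomials in the numerical variables. Replace it by the formula of
Proposition~\ref{prop:int}.
\end{enumerate}

The output $\widehat\varphi$ is the disjunction of the alternatives, with the
new variables existentially quantified. It is submitted to Tarski's procedure.

\subsection{The decision algorithm at work}

Consider $\mathrm{Convex}(f)_{[0,+\infty[}\wedge\mathrm{Osc}(f)$. On
$]0,+\infty[$ we get a linear problem in which, after identifying duplicate
coordinates, $z=(x,f(x))$, $V=\{2\}$, and the colour is the sign of $z_2$. The
test of Section~\ref{sec:proof} looks for asymptotic data at $+\infty$ that can
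be approached both from $z_2>0$ and from $z_2<0$. The limiting slope and the
limit of $z_2$ must then be $0$. For these data convexity confines the approach
either to $z_2>0$ or to $z_2=0$, so the formula is rejected.

If instead $f$ and $g$ are convex and $\mathrm{Osc}(f-g)$ is required, the data
``both slopes tend to $+\infty$'' can be approached with each sign of $f-g$.
That formula is accepted. One model is $f(x)=x^2+\sin x$, $g(x)=x^2$.

\section{Correctness of the Algorithm}\label{sec:corr}

\subsection{Mathematical tools}\label{sec:tools}

We use the basic facts of semialgebraic geometry over real closed fields
\cite{BCR}: effective quantifier elimination, semialgebraic choice, generic
smoothness, Nash curve selection, and the implicit function and identity
theorems for Nash (smooth semialgebraic) functions.

\subsubsection*{Coloured intervals}

Fix a finite set of colours, and $k\ge2$ at least the quantifier rank of the
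sentence under study. The \emph{type} of a coloured order is the set of
sentences of rank at most $k$ that it satisfies. We need two known facts.
\begin{itemize}
\item[(T1)] There are finitely many types, described by a computable list of
sentences. The type of a finite concatenation is determined by, and computable
from, the types of its parts \cite{LL,Ros}.
\item[(T2)] It is decidable whether a first-order sentence with $<$ and unary
predicates holds in $(\R,<)$ for some interpretation of the predicates
\cite{BG}.
\end{itemize}
Let $T$ bound the number of types. A point is \emph{steady} for a colouring if
the colour is constant near it.

\begin{lemma}\label{lem:cut}
\emph{(i)} Let each point $x$ of an interval
$[a,b]\subseteq[-\infty,+\infty]$ be given a relatively open interval
$U_x\ni x$. There are $a=x_0<\dots<x_m=b$ such that each
$U_{x_{j-1}}\cap U_{x_j}\cap{]x_{j-1},x_j[}$ is nonempty.

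\emph{(ii)} Let a colouring of $]a,b[$ have dense steady points, and let $y_0$
be one of them. There are $y_0<x_1<y_1<x_2<\cdots$ tending to $b$, with all
$y_j$ steady, such that every colour occurring in $[y_{j-1},x_j[$
(resp.\ $]x_j,y_j]$) occurs arbitrarily near $x_j$ on the left (resp.\ right).
\end{lemma}

\begin{proof}
(i) Call $x$ reachable if such a sequence leads from $a$ to $x$. If $x$ is
reachable, $x<x'$, and either $x'\in U_x$ or $x\in U_{x'}$, then $x'$ is
reachable. So the supremum of the reachable points is reachable and equals $b$.

(ii) Let $U_x$ be the largest open interval around $x$ in which each colour
occurring on one side of $x$ occurs arbitrarily near $x$ on that side. Choose
$x_1>y_0$ in $U_{y_0}$; then $y_0\in U_{x_1}$. Apply (i) to consecutive compact
intervals exhausting $[x_1,b[$, and take steady points in the overlaps.
\end{proof}

A \emph{cell system} is either the family of nonempty sign classes of finitely
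many affine functions, or a family of open simplices of a finite simplicial
complex. Write $\sigma\le\sigma'$ if $\sigma$ lies in the closure of
$\sigma'$. Looking at signs, or at barycentric coordinates, one sees:
\begin{itemize}
\item[$(*)$] a convex combination of points of cells $\le\sigma$ lies in
$\sigma$ if it gives positive weight to a point of $\sigma$.
\end{itemize}
A colouring $\kappa$ by cells is \emph{coherent} if each set
$\{x:\kappa(x)\ge\sigma\}$ is open. The colouring of a continuous curve by the
cells it visits is coherent. A coherent colouring has dense steady points,
since in any open interval a point of maximal colour is steady.

\begin{definition}
An \textsc{itinerary} consists of a coherent colouring $\kappa$ of an interval
$]y_0,b[$, points $y_0<y_1<\cdots$ tending to $b$, and cells
$Y_0,X_1,Y_1,X_2,\dots$, such that $\kappa=Y_j$ near $y_j$ and $\kappa\ge X_j$
on $]y_{j-1},y_j[$.

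A \textsc{skeleton} for it is a continuous curve $c$ on an open interval, with
disjoint compact nondegenerate intervals $B_1<B_2<\cdots$ tending to the right
end, such that $c$ lies in $Y_0$ before $B_1$, in $X_j$ on $B_j$, and in $Y_j$
between $B_j$ and $B_{j+1}$.
\end{definition}

By Lemma~\ref{lem:cut}(ii), the part of a coherent colouring to the right of a
steady point has an itinerary, with $X_j=\kappa(x_j)$ and $Y_j=\kappa(y_j)$.
The next lemma recovers the whole colouring, however complicated, from a
skeleton.

\begin{lemma}[Perturbation]\label{lem:paint}
Let $c$ be a skeleton. Choose a point $Z_\sigma\in\sigma$ for each value
$\sigma$ of $\kappa$, and disjoint open intervals $B_j^+\supset B_j$,
relatively compact in the domain of $c$. There are smooth functions
$\phi_{j\sigma}\ge0$, vanishing outside $B_j^+$, such that for all weights
$\omega_j>0$ the colouring of
\[
\tilde c=\frac{c+\sum_{j,\sigma}\omega_j\phi_{j\sigma}Z_\sigma}
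{1+\sum_{j,\sigma}\omega_j\phi_{j\sigma}}
\]
is order-isomorphic to $\kappa$.
\end{lemma}

\begin{proof}
Put $\kappa(y_0)=Y_0$. Transport $\kappa$ from $[y_{j-1},y_j]$ to $B_j$ by an
increasing bijection, and keep the colour of $c$ elsewhere. Since $\kappa$ is
constant near each $y_j$, the resulting colouring $\tilde\kappa$ is coherent
and isomorphic to the given one. The cell of $c(x)$ is always
$\le\tilde\kappa(x)$. Take $\phi_{j\sigma}$ positive exactly on the open set
$\{x\in B_j^+:\tilde\kappa(x)\ge\sigma\}$. By $(*)$, we have
$\tilde c(x)\in\tilde\kappa(x)$.
\end{proof}

As $\omega_j\to0$, the curve $\tilde c$ tends to $c$ on the closure of $B_j^+$,
in the $C^1$ or piecewise $C^2$ sense if $c$ has that regularity. Strict
differential inequalities valid on that closure thus survive for small weights.

\begin{lemma}[Rounding]\label{lem:round}
Let $c_-\colon[-1,0]\to\R^e$ and $c_+\colon[0,1]\to\R^e$ be $C^1$ arcs with
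$c_-(0)=c_+(0)=Z$. Let $H$ be $C^2$ near $Z$, nondecreasing along both arcs,
and of positive derivative at $Z$ along at least one. For all small $r>0$, the
arc
\[
c(u)=c_-\bigl(-r(1-u)^2\bigr)+c_+(ru^2)-Z\qquad(0\le u\le1)
\]
satisfies $(H\circ c)'>0$ on $]0,1[$. It joins $c_-(-r)$ to $c_+(r)$, with end
velocities $2rc_-'(-r)$ and $2rc_+'(r)$.
\end{lemma}

\begin{proof}
By symmetry, let the derivative along $c_+$ be positive. Put
$\bar H(s,t)=H(c_-(s)+c_+(t)-Z)$. Near $(0,0)$ we have
$\partial_t\bar H\ge\alpha$ for some $\alpha>0$. Since
$\partial_s\bar H(s,0)\ge0$ and $dH$ is locally Lipschitz, also
$\partial_s\bar H\ge-\beta t$ for some $\beta>0$. Hence
$(H\circ c)'(u)\ge2ru(\alpha-\beta r)$. The rest is immediate.
\end{proof}

\subsubsection*{Monotone arcs in semialgebraic sets}

The next two lemmas are needed only for products. The first is a form of the
preparation theorem of Lion and Rolin \cite{LR} (see also \cite{Miller}); we
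prove the version we use.

Let $\R\subseteq K_0\subseteq L\subseteq K$ be real closed fields. The words
``finite'' and ``infinitesimal'' refer to $\R$. The finite elements form a
valuation ring $\mathcal O$ with residue field $\R$. For a tuple
$y=(y_1,\dots,y_d)$ of positive elements, a \emph{monomial} is $ay^q$ with
$a\in K_0\setminus\{0\}$ and $q\in\Q^d$. An element is \emph{prepared} in $y$
if it is $0$ or has the form
\[
\nu(y)\,\psi(\mu_1(y),\dots,\mu_r(y)),
\]
where $\nu$ and the $\mu_l$ are monomials, the $\mu_l(y)$ are infinitesimal,
and $\psi$ is a real Nash germ at $0$ with $\psi(0)=1$. We evaluate $\psi$ in
$K$ through its defining formula. Products and quotients of prepared elements
are prepared. By substitution, so is $e_0\psi(e_1,\dots,e_r)$ when all the
$e_l$ are prepared and $e_1,\dots,e_r$ are infinitesimal.

\begin{lemma}\label{lem:prep}
If $L$ has finite transcendence degree $d$ over $K_0$, any finitely many
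elements of $L$ are simultaneously prepared in some transcendence basis of $L$
over $K_0$ consisting of positive elements.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. Let $d=1$ and $x\in L\setminus K_0$. We first find a
field $K_0(x)\subseteq F\subseteq L$ with divisible value group, any finite
subset of which can be prepared.

Suppose that, for some $c\in K_0$, the valuation of $y=|x-c|$ is not that of an
element of $K_0$. Take $F=K_0(y^q:q\in\Q)$. Monomials with distinct exponents
have distinct valuations, so one term dominates in every finite sum of them.
Thus all of $F$ is prepared in $y$, and its value group is divisible.

Otherwise, since $\R\subseteq K_0$, for each $c\in K_0$ there is $c'\in K_0$
with $(x-c')/(x-c)$ infinitesimal. Take $F=K_0(x)$. Finitely many elements of
$F$ involve finitely many irreducible factors $x-\alpha$ and
$(x-\alpha)^2+\beta^2$. Choose $c\in K_0$ so that $y=|x-c|$ is infinitesimal
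relative to all these $x-\alpha$. With $B=(c-\alpha)^2+\beta^2$, the factors
are
\[
(c-\alpha)\Bigl(1\pm\frac{y}{c-\alpha}\Bigr)\qquad\text{and}\qquad
B\Bigl(1\pm\frac{2(c-\alpha)y}{B}+\frac{y^2}{B}\Bigr).
\]
They are prepared, and $F$ has the same value group as $K_0$.

A real closed field is henselian for any convex valuation. Conversely, a
henselian field with real closed residue field and divisible value group is
real closed \cite[\S4.3]{EP}. So $L$ is the henselization of $F$, and
$\mathcal O\cap L$ is the henselization of the local ring $\mathcal O\cap F$.
Let $\mathcal A\subseteq\mathcal O\cap L$ consist of the values of real Nash
germs at infinitesimal tuples from $F$. It is a local ring, its maximal ideal
consists of its infinitesimals, and it contains $\mathcal O\cap F$. It is
henselian by the Nash implicit function theorem. The universal property of
henselization gives $\mathcal A=\mathcal O\cap L$.

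As $L$ and $F$ have the same value group, each nonzero element of $L$ is
therefore $e_0\psi(e_1,\dots,e_r)$, with all $e_l\in F$, with $e_1,\dots,e_r$
infinitesimal, and with $\psi(0)=1$. Preparing the finitely many $e_l$ that
arise settles $d=1$.

For $d>1$, apply this case over a real closed intermediate field of
transcendence degree $d-1$. Prepare the coefficients of the resulting monomials
by induction, and substitute.
\end{proof}

For a set $S$ of pairs $(p,z)$, write $S_p=\{z:(p,z)\in S\}$.

\begin{lemma}\label{lem:arc}
Let $S$ be effective, and let $g_1,\dots,g_m$ $(m\ge1)$ be positive effective
functions on $S$. One can compute a finite semialgebraic partition of $S$ and
an integer $\Lambda$ with the following property. If $(p,P)$ and $(p,Q)$ lie in
the same part and $g_j(p,Q)\ge\Lambda g_j(p,P)$ for all $j$, then there is a
$C^1$ arc $[0,1]\to S_p$ from $P$ to $Q$ along which every $g_j$ has positive
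derivative, endpoints included.
\end{lemma}

\begin{proof}
Passing to a graph, we may take the $g_j$ to be coordinates. We require in
addition that the arcs be semialgebraic, with a bound $D$ on the number and
degrees of their defining polynomials. For given $\Lambda$ and $D$ the property
is then first-order in the coefficients defining the partition. If real
coefficients work, so do real algebraic ones, and exhaustive search with
Tarski's procedure finds them. It remains to prove existence.

Suppose that no partition, $\Lambda$ and $D$ work. By compactness there are a
real closed field $K\supseteq\R$ and points $(p,P),(p,Q)\in S(K)$ such that:
they satisfy the same formulas over $\R$; all ratios $g_j(p,Q)/g_j(p,P)$ are
infinite; and no $K$-semialgebraic arc of the required kind joins them. We
construct such an arc.

\emph{Coordinates.} Let $K_0$ and $L$ be the real closures in $K$ of $\R(p)$
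and $\R(p,P)$. Prepare, in a basis $y$, the coordinates of $P$ and the values
$\pi(p,P)$ of the polynomials in a quantifier-free definition of $S$. Write the
prepared expressions as $P=\Phi(y)$ and $\pi(p,P)=\Phi_\pi(y)$, with a common
list $\mu_l$ of infinitesimal monomials. There is an order-preserving
$K_0$-embedding $L\to K$ sending $P$ to $Q$. If $y'$ is the image of $y$, then
$\Phi(y')=Q$ and all $\mu_l(y')$ are infinitesimal.

Let $\alpha$ be any Nash arc of positive tuples which starts at $y$ and along
which the $\mu_l$ stay infinitesimal. The identity $\pi(p,\Phi)=\Phi_\pi$ holds
near $y$, because it is defined over $K_0$ and $y$ is algebraically independent
over $K_0$. By the identity theorem it holds along $\alpha$. Each $\Phi_\pi$
has constant sign there, so $\Phi\circ\alpha$ lies in $S_p$.

\emph{Monotone monomials.} The coordinate $g_j$ of $\Phi$ is
$\nu_j\psi_j(\mu)$, with $\nu_j$ positive. Let $q_j$ and $m_l$ be the exponent
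vectors of $\nu_j$ and $\mu_l$. Operations on tuples are componentwise, and
$\lambda^w=(\lambda^{w_1},\dots,\lambda^{w_d})$ for a scalar $\lambda$. We use
twice that the ordered $\Q$-vector spaces $(K_{>0},\cdot)$ and $(\Q,+)$ are
elementarily equivalent.

All the ratios $\nu_j(y')/\nu_j(y)$ are infinite. In particular they exceed
$1$, so some $w\in\Q^d$ has $\langle q_j,w\rangle\ge1$ for all $j$. Put
$y''=y'2^{-w}$; still $\nu_j(y'')>\nu_j(y)$. Consider the cone of vectors $u$
with $\langle q_j,u\rangle\ge0$ for all $j$, and with
$\langle m_l,u\rangle\ge0$ or $\le0$ according as $\mu_l(y'')/\mu_l(y)\ge1$ or
$<1$. It is generated by finitely many integer vectors $u_i$. Therefore
$y''=y\prod_i\lambda_i^{u_i}$ with all $\lambda_i\ge1$ in $K$. Along
\[
\beta(s)=y\prod_i\bigl(1+s(\lambda_i-1)\bigr)^{u_i}\qquad(0\le s\le1)
\]
each $\nu_j$ is nondecreasing. Each $\mu_l$ is monotone along $\beta$, and so
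stays infinitesimal.

\emph{Absorbing the factors $\psi_j$.} Take a positive infinitesimal $\ep$ and
put
\[
r(s)=\ep s+\sum_l\bigl|\mu_l(\beta(s))-\mu_l(y)\bigr|,\qquad
\chi=1+\frac{r}{r(1)},\qquad \alpha=\beta\chi^w .
\]
Each difference in the sum keeps its sign, so $r$ is Nash. The function $\chi$
goes from $1$ to $2$ with $\chi'>0$. Thus $\alpha$ joins $y$ to $y'$, and the
$\mu_l$ stay infinitesimal along it. Since
$|(\mu_l\circ\beta)'|\le r'=r(1)\chi'$ and $r(1)$ is infinitesimal, each
$(\mu_l\circ\alpha)'$ is an infinitesimal multiple of $\chi'$. So is the
logarithmic derivative of $\psi_j(\mu\circ\alpha)$. The logarithmic derivative
of $\nu_j\circ\alpha$ is at least $\chi'/\chi\ge\chi'/2$. Hence every $g_j$ has
positive derivative along $\Phi\circ\alpha$, a contradiction.
\end{proof}

Finally we quote the strict triangulation theorem.

\begin{theorem}[Paw\l ucki \cite{Paw}]\label{thm:tri}
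Over any real closed field, let $A$ be a closed bounded semialgebraic set and
$E_1,\dots,E_m$ semialgebraic subsets of it. There are a finite simplicial
complex $\mathcal T$ and a semialgebraic homeomorphism
$h\colon|\mathcal T|\to A$ such that $h$ extends to a semialgebraic $C^2$ map
on an open neighbourhood of $|\mathcal T|$, its restriction to each open
simplex is a $C^2$ embedding, and each $h^{-1}(E_i)$ is a union of open
simplices.
\end{theorem}

\subsection{Correctness}\label{sec:proof}

We prove Proposition~\ref{prop:int}, first for linear and then for monotone
problems. We call $z_1$ \emph{time}. Write
$\slp(Z,Z')=(Z'-Z)/(Z_1'-Z_1)$, and write $Z\prec Z'$ if $Z_i\le Z_i'$ for
$i\in M$, strictly for $i\in M_1$. A \emph{junction} is a jet $(P,v)$ with
$v_1=1$ and $v_i>0$ for $i\in M_2$. Two trajectories meeting in a junction
concatenate to a trajectory.

We describe right ends only. Left ends are reduced to right ends by reversing
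time and negating the coordinates in $M$. In both cases an end will be
described by finitely many discrete choices and finitely many reals, so EAR can
quantify over these descriptions.

\subsubsection*{Linear problems}

For each $p$, the sign classes of the $\pi(p,\cdot)$ form a cell system.

\paragraph{End data.} A right \emph{end datum} $\delta$ specifies the
following.
\begin{itemize}
\item A time $b\le+\infty$ and, if $b$ is finite, a jet $(P,v)$ with $P_1=b$
and $v_1=1$.
\item A slope $s_i\le+\infty$ for each $i\in V$, equal to $v_i$ if $b$ is
finite. The \emph{gauges} are the linear forms $z_i$ for $i\in M$, and
$s_iz_1-z_i$ for $i\in V$ with $s_i$ finite.
\item A limit $\ell_G\le+\infty$ for each gauge $G$, with $\ell_{z_1}=b$, and
with $\ell_G=G(P)$ if $b$ is finite.
\item A set of \emph{frozen} indices, outside $M_1\cup V_1$, each having a
gauge with finite limit.
\end{itemize}
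Let $W$ be the convex set on which $G=\ell_G$ for the frozen gauges and
$G<\ell_G$ for the others. A sequence $Z^\nu\in W$ \emph{tends to} $\delta$ if
$G(Z^\nu)\to\ell_G$ for all gauges and, moreover,
\[
\slp(Z^\nu,P)\to v\quad\text{if $b$ is finite},\qquad
Z_i^\nu/Z_1^\nu\to s_i\ \ (i\in V)\quad\text{if }b=+\infty .
\]
A cell \emph{accumulates} at $\delta$ if it contains such a sequence. This is
an effective condition on $(p,\delta)$.

A trajectory has a datum of its own on the left of any time $b$. Take
$s_i=\lim\gamma_i'$; the gauges are then nondecreasing along $\gamma$. Take
their limits, and freeze those that are eventually constant. Near $b$ the
trajectory lies in $W$, tends to $\delta$, and meets only accumulating cells.

For $Q\in W$ and $i\in V$, put $\lambda_i(Q)=\slp_i(Q,P)$ if $b$ is finite, and
$\lambda_i(Q)=s_i$ otherwise. A pair $Q^-\prec Q$ with $Q\in W$ is \emph{ready}
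for $\delta$ if $\slp_i(Q^-,Q)\le\lambda_i(Q)$ for all $i\in V$, strictly when
$i$ is not frozen.

\begin{lemma}\label{lem:ready}
Let $(Q^-,Q)$ be ready and let $Z^\nu$ tend to $\delta$. For large $\nu$ the
pair $(Q,Z^\nu)$ is ready, and
\[
Q_i\le Z_i^\nu\quad(i\in M),\qquad
\slp_i(Q^-,Q)\le\slp_i(Q,Z^\nu)\quad(i\in V),
\]
with strict inequalities at all unfrozen indices.
\end{lemma}

\begin{proof}
Frozen gauges agree at $Q$ and $Z^\nu$, which settles the frozen indices. The
other gauges eventually satisfy $G(Q)<G(Z^\nu)$. Also
$\slp_i(Q,Z^\nu)\to\lambda_i(Q)$ for $i\in V$. This gives the displayed
inequalities.

It remains to check $\slp_i(Q,Z^\nu)<\lambda_i(Z^\nu)$ for unfrozen $i\in V$.
If $b$ is finite, then $G(Q)<G(P)$ says that
$\lambda_i(Q)<s_i=\lim\lambda_i(Z^\nu)$, which suffices. If $b=+\infty$ and
$s_i$ is finite, the required inequality is $G(Q)<G(Z^\nu)$. If $s_i=+\infty$
it is trivial.
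\end{proof}

\paragraph{Blocks.} A \emph{block of type} $\tau$ consists of a left datum
$\delta^-$, a right datum $\delta^+$, and points $Q^-\prec Q^+$ of one cell
$\sigma$, subject to two conditions:
\begin{itemize}
\item the pair is ready for both data;
\item $\tau$ is the type of a coherent colouring $\kappa$ of an open interval
having a steady point of colour $\sigma$, to the left of which all colours
accumulate at $\delta^-$, and to the right of which all accumulate at
$\delta^+$.
\end{itemize}
Given $\sigma$, $\tau$ and the two sets of accumulating sign vectors, the
second condition is decidable by (T2). So being a block of type $\tau$ is
effective.

\begin{lemma}\label{lem:block}
For every block of type $\tau$ there is a trajectory of type $\tau$ between the
times of its two data, having their jets at the finite ends.
\end{lemma}

\begin{proof}
Take an itinerary $Y_0=\sigma,X_1,Y_1,\dots$ for the right half of $\kappa$. By
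Lemma~\ref{lem:ready}, extend $Q^-,Q^+$ to an infinite polygon whose further
vertices tend to $\delta^+$ and lie successively in
\[
X_1,X_1,X_1,\ Y_1,\ X_2,X_2,X_2,\ Y_2,\ \dots
\]
If $b$ is finite, choose each vertex so close to $P$ that the edge slopes tend
to $v$. This is possible because $\slp(Z,Z^\nu)\to\slp(Z,P)$ for fixed $Z$. Do
the same on the left.

At each vertex $Z$, let $A$ and $A'$ be the midpoints of the adjacent edges, and
replace the corner by the quadratic arc $(1-u)^2A+2u(1-u)Z+u^2A'$. With time as
parameter these arcs form a $C^1$ curve $c$. On each arc, $c'$ runs with
nonzero speed along the segment between the two edge slopes, or is constant if
they coincide. So $c$ is a trajectory with the required end jets.

By $(*)$, the right half of $c$ is a skeleton, $B_j$ being the time interval of
the arc at the middle one of the three vertices in $X_j$. Near $B_j$ the frozen
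gauges are constant. The other coordinates in $M$ have positive derivative
there, and the other coordinates in $V$ have positive one-sided second
derivatives.

Apply Lemma~\ref{lem:paint} with all the points $Z_\sigma$ in $W$. The frozen
gauges are unchanged. For small weights, the strict inequalities $c_i'>0$
(unfrozen $i\in M$) and $c_i''c_1'-c_i'c_1''>0$ (unfrozen $i\in V$) persist.
Treat the left half likewise, and reparametrize by time.
\end{proof}

\paragraph{The formula.} We claim that a solution exists if and only if there
is a sequence of at most $T$ blocks such that:
\begin{itemize}
\item adjacent data of consecutive blocks have the same jet, which is a
junction;
\item the two outer data fit the prescribed ends;
\item the types of the blocks and the colours of the junctions concatenate to a
type satisfying $\theta$.
\end{itemize}
This condition is effective, and it is sufficient by Lemma~\ref{lem:block}.

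Conversely, let $\gamma$ be a solution on $]a,b[$. The \emph{state} of a steady
point $y$ is the type of $]a,y]$. It determines the colour of $y$, and it is
constant near $y$. Put $x_0=a$. Given $x_j<b$, choose a state occurring
arbitrarily near $x_j$ on the right, and let $x_{j+1}$ be the supremum of the
steady points in that state. No state is chosen twice, so $x_m=b$ for some
$m\le T$.

The chosen state occurs arbitrarily near both ends of $]x_j,x_{j+1}[$. Let
$\delta^\pm$ be the data of $\gamma$ at these ends. Take $y<y'$ in that state,
so near the ends that beyond them $\gamma$ lies in the respective sets $W$ and
meets only accumulating cells. For $i\in V$, convexity gives
\[
\slp_i(\gamma(y),\gamma(y'))\le\gamma_i'(y')\le\lambda_i(\gamma(y')).
\]
Equality on the right makes $\gamma_i$ affine on $[y',x_{j+1}[$, and then $i$
is frozen. So the pair $(\gamma(y),\gamma(y'))$ is ready for $\delta^+$, and
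symmetrically for $\delta^-$.

Recolour $[y,y']$ with the colour of $y$. The new colouring of $]x_j,x_{j+1}[$
is coherent and witnesses a block. The new colouring of $]a,y']$ is isomorphic
to that of $]a,y]$, so its type has not changed. By (T1), doing this for
$j=0,\dots,m-1$ in turn preserves the type of the whole interval. This proves
Proposition~\ref{prop:int} for linear problems.

\subsubsection*{Monotone problems}

Partition the $(p,z)$-space into finitely many effective $C^2$ submanifolds,
the \emph{strata}, such that on each of them the $\pi$'s have constant signs
and every coordinate projection has constant rank. Such a partition is obtained
from the sign classes by splitting off the smooth part of top dimension on
which the ranks are locally constant, and repeating on the remainder, which has
smaller dimension. By the constant rank theorem, fixing $p$ and any set of
coordinates in a stratum leaves a $C^2$ submanifold.

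From now on the colours are the strata; $\theta$ and the types are rewritten
accordingly. A compact $C^1$ arc is \emph{regular} if it lies in one stratum
and each coordinate in $M$ is constant or has positive derivative along it, the
latter for all indices in $M_1$.

\begin{lemma}[Shortcuts]\label{lem:short}
One can compute $N$ and an effective relation $\mathrm{Short}(p;Q,Q')$ with the
following properties. Related points are joined by a regular arc, and every
sequence $Q^1\prec\dots\prec Q^N$ contains a related pair $Q^j,Q^l$ with $j<l$.
\end{lemma}

\begin{proof}
Take new parameters $c_i$ for $i\in M$. Choose a stratum and, for each
$i\in M$, one of three options: $z_i=c_i$, allowed only if $i\notin M_1$;
$z_i>c_i$, with $g_i=z_i-c_i$; or $z_i<c_i$, with $g_i=1/(c_i-z_i)$. Apply
Lemma~\ref{lem:arc} to each of these finitely many families. Let
$\mathrm{Short}$ say that its hypothesis holds for some family and some $c$.

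We now use a doubling argument as in \cite{BM}. By Ramsey's theorem, a long
sequence has a long subsequence in one stratum on which the values $t_j$ of
each coordinate in $M$ behave in one of three ways. They are constant; or they
increase strictly with $t_l-t_j\ge t_j-t_h$ for all $h<j<l$; or they increase
strictly with the opposite inequality for all $h<j<l$. Let $c_i$ be the first
value in the first two cases and the last value in the third, and discard the
first and last points. Each $g_i$ then at least doubles at every step. If the
subsequence is long enough, two of its points lie in the same part and are at
least $\log_2\Lambda$ steps apart. All these bounds are computable.
\end{proof}

\paragraph{End data.} A right datum $\delta$ now specifies limits
$\ell_i\le+\infty$ for $i\in M$, and a set $I\subseteq M\setminus M_1$ of
frozen indices with finite limits. If $b=\ell_1$ is finite, it also specifies a
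jet $(P,v)$ with $v_1=1$ and $P_i=\ell_i$ for $i\in M$. In that case put, for
$z_1<b$,
\[
t=b-z_1,\qquad e=z-P+tv,\qquad \rho=\bigl(|e|^2/t^2+t\bigr)^{1/4}.
\]
Let $W$ be defined by $z_i=\ell_i$ for $i\in I$, by $z_i<\ell_i$ for
$i\in M\setminus I$, by $z_i>0$ whenever $\ell_i=+\infty$, and by $\rho<1$ if
$b$ is finite.

The \emph{gauges} are as follows. For $i\in M\setminus I$ take
$1/(\ell_i-z_i)$, or $z_i$ if $\ell_i=+\infty$. If $b$ is finite, take also
\[
1/\rho,\qquad \rho/t,\qquad 1/(t\rho\pm e_i)\quad(1\le i\le n).
\]
All are positive on $W$, since $|e|\le t\rho^2$. The \emph{depth} of a point is
its least gauge. A trajectory again has its own datum on the left of any time
$b$, with $I$ the set of indices in $M$ whose coordinates are eventually
constant. Near $b$ it lies in $W$ and its depth tends to infinity; for finite
$b$ this uses $e=o(t)$ and $\rho/t\ge t^{-3/4}$.

The additional gauges control derivatives. Consider a $C^1$ arc in $W$,
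parametrized by time, along which all gauges increase. As functions of $t$, the
quantities $\rho$ and $t\rho\pm e_i$ increase and $\rho/t$ decreases. Hence
\begin{equation}\label{eq:slope}
\Bigl|\frac{dz_i}{dz_1}-v_i\Bigr|=\Bigl|\frac{de_i}{dt}\Bigr|
\le\frac{d(t\rho)}{dt}\le2\rho\le2\rho_0 ,
\end{equation}
where $\rho_0$ is the value of $\rho$ at the start of the arc.

\paragraph{A finite structure at each end.} Map $W$ into the unit ball by the
Nash diffeomorphism $z\mapsto z/\sqrt{1+|z|^2}$. Apply Theorem~\ref{thm:tri} to
the closure of the image, compatibly with the traces of the strata on $W$, and
map back. We obtain a cell system of open simplices and a homeomorphism $h$
from their union onto $W$. The map $h$ is $C^2$ near that union and embeds each
simplex in a stratum.

This can be done effectively in $(p,\delta)$. The theorem holds over every real
closed field, so compactness bounds the size of the complex and the complexity
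of $h$ and of its extension. Such a bound is found by testing candidates with
Tarski's procedure. Semialgebraic choice then selects the triangulation.

Apply Lemma~\ref{lem:arc} to the image of each simplex, with parameters
$(p,\delta)$ and with the gauges as the $g_j$. Call the resulting parts of $W$
\emph{classes}, and let $\Delta(X)$ be the simplex of the class $X$. Any point
of $X$ is joined to every sufficiently deep point of $X$ by a \emph{link}: a
$C^1$ arc in $h(\Delta(X))$ along which all gauges have positive derivative.
Links are regular, and for finite $b$ they satisfy \eqref{eq:slope}.

For classes $X,Y$, write $X\nearrow Y$ if for every $\ep>0$ the following
holds:
\begin{itemize}
\item[$(A_\ep)$] some $Z\in X$ of depth $>1/\ep$ is a limit of points
$Z'\in Y$ that satisfy $Z\prec Z'$ and, if $b$ is finite,
$\|\slp(Z,Z')-v\|_\infty\le\ep$.
\end{itemize}
Define $Y\searrow X$ in the same way, with $Z'\prec Z$. Either arrow implies
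$\Delta(X)\le\Delta(Y)$.

Let $\mathrm{In}_\tau(p;Q,\delta)$ mean that there are classes
\[
Q\in Y_0\searrow X_1\nearrow Y_1\searrow X_2\nearrow\cdots
\]
and an itinerary with cells $\Delta(Y_0),\Delta(X_1),\dots$ whose colouring,
read in strata, has type $\tau$.

This relation is effective. The complex, the strata of its simplices, the
classes and the arrows form a finite structure of bounded size, and each
possible structure occurs on an effective set of pairs $(p,\delta)$. Given the
structure, $Y_0$ and $\tau$, the existence of an itinerary is decided by (T2).
Indeed, coherence is first-order, and the points $y_1,y_2,\dots$ can be marked
by unary predicates that also record $X_j$ and $Y_j$. A first-order sentence
says that the marked set is closed, discrete, bounded below and unbounded
above.

\begin{lemma}\label{lem:in}
\emph{(i)} If $\mathrm{In}_\tau(p;Q,\delta)$ holds, there is a trajectory of
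type $\tau$ on $]Q_1,b[$ that leaves $Q$ along a regular arc and, if $b$ is
finite, ends with the jet $(P,v)$.

\emph{(ii)} Let $\delta$ be the datum of a trajectory $\gamma$ on the left of
$b$. For all $y$ in a dense open subset of a left neighbourhood of $b$, the
relation $\mathrm{In}_\tau(p;\gamma(y),\delta)$ holds with $\tau$ the type of
$\gamma$ on $]y,b[$.
\end{lemma}

\begin{proof}
(i) For finite $b$ consider the linear forms
\begin{equation}\label{eq:forms}
\ep z_1\pm(z_i-v_iz_1)\qquad(1\le i\le n).
\end{equation}
They are nondecreasing along a curve parametrized by time exactly when its
derivative stays within $\ep$ of $v$. If $b=+\infty$, ignore all mention of
them.

Suppose $X\nearrow Y$, and take $Z$ as in $(A_\ep)$. Curve selection in the
complex gives a Nash arc starting at $h^{-1}(Z)$ whose other points are mapped
to points $Z'$ as in $(A_\ep)$. Along its image, the coordinates in $M$ and the
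forms \eqref{eq:forms} are semialgebraic and never fall below their initial
values. After shortening the arc, each of them is constant or has positive
derivative away from $Z$. The latter holds for indices in $M_1$, and the depth
exceeds $1/\ep$ throughout. Call this arc an \emph{exit} of tolerance $\ep$.
An arrow $Y\searrow X$ similarly yields \emph{entries}, which end in $X$.

Starting at $Q$, follow a link, an entry for $Y_0\searrow X_1$, a link, an exit
for $X_1\nearrow Y_1$, a link, and so on. Each link exists if the next
tolerance is small enough. Let the tolerances tend to $0$, so that depth tends
to infinity and time tends to $b$. Pull the whole path back to the complex. The
links remain $C^1$, since $h$ embeds each simplex.

Every corner lies between a link and an entry or exit. Round it by
Lemma~\ref{lem:round}, letting $H$ range over the $h_i$ with
$i\in M\setminus I$ and over the forms \eqref{eq:forms} composed with $h$. In
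the forms choose $\ep$ larger than the tolerance and larger than the number
$2\rho_0$ of the link. By \eqref{eq:slope}, each $H$ has positive derivative
along the link. These values of $\ep$ can be taken to tend to $0$ along the
path.

Suppose the link lies in $\Delta(X)$ and the other arc, apart from the corner,
in $\Delta(Y)\ge\Delta(X)$. Then the interior of a small rounding arc lies in
$\Delta(Y)$: its barycentric coordinates at the vertices of $\Delta(X)$ stay
positive, and the remaining ones are those of a point of the entry or exit.
This covers corners inside a single simplex as well.

The rounded curve, parametrized by time, is therefore a $C^1$ skeleton, with
$B_j$ the remaining part of the link between the $j$-th entry and the $j$-th
exit. Near $B_j$ all the functions $H$ have positive derivative, for the larger
of the two adjacent values of $\ep$. Apply Lemma~\ref{lem:paint} with small
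intervals $B_j^+$ and small weights, apply $h$, and reparametrize by time.

The resulting curve has type $\tau$. Its frozen coordinates are constant
because it lies in $W$. Its other coordinates in $M$ are nondecreasing, with
positive derivative for indices in $M_1$. If $b$ is finite, its derivative
tends to $v$ by \eqref{eq:forms}. It then has a limit at $b$, which is $P$
because it contains points of arbitrarily large depth.

(ii) Choose $\ep$ so small that $(A_\ep)$, or its analogue for $\searrow$,
fails for every absent arrow. Restrict to a left neighbourhood of $b$ on which
$\gamma$ lies in $W$, has depth $>1/\ep$ and, for finite $b$, satisfies
$\|\gamma'-v\|_\infty\le\ep$. Suppose that $\gamma(x)\in X$ and that the class
$Y$ is visited arbitrarily near $x$ on the right. By the mean value theorem,
$Z=\gamma(x)$ witnesses $(A_\ep)$, so $X\nearrow Y$. On the left we get
$Y\searrow X$ in the same way.

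Colour the neighbourhood by classes. The colour sets are $F_\sigma$, so by
Baire's theorem the steady points form a dense open set. From any steady point
$y$, Lemma~\ref{lem:cut}(ii) gives points $x_j,y_j$ whose classes $X_j,Y_j$
follow the arrows. The colouring of $h^{-1}\circ\gamma$ by simplices is
coherent. Every other colour it takes on $[y_{j-1},y_j]$ occurs arbitrarily
near $x_j$, and is therefore $\ge\Delta(X_j)$. This is the required itinerary.
\end{proof}

\paragraph{The formula.} Let $\mathrm{Out}_\tau(p;\delta,Q)$ be the mirror
relation for left data. A \emph{chain} is a sequence of points $Q^1,\dots,Q^m$
with the following connections.
\begin{itemize}
\item An $\mathrm{Out}$ relation leads to $Q^1$ from a datum fitting the
prescribed left end. An $\mathrm{In}$ relation leads from $Q^m$ to a datum
fitting the prescribed right end.
\item Consecutive points either satisfy $\mathrm{Short}$, or satisfy
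$\mathrm{In}_\tau(p;Q^j,\delta)\wedge\mathrm{Out}_{\tau'}(p;\delta',Q^{j+1})$,
where $\delta$ and $\delta'$ have the same jet and this jet is a junction.
\end{itemize}
The type of a chain is the concatenation of the types of its connections and of
the colours of its points and junctions. A shortcut counts as an open interval
of one colour. We claim that a solution exists if and only if there is a chain
with $m\le2NT$ whose type satisfies $\theta$. This is an effective condition.

Given a chain, realize its connections by Lemmas~\ref{lem:short} and
\ref{lem:in}(i). The only corners are at the points $Q^j$, where two regular
arcs of one stratum meet. Fix $p$ and the coordinates in $M$ that are constant
on both arcs; this defines a $C^2$ submanifold of the stratum. Apply
Lemma~\ref{lem:round} in a chart of it, with $H$ ranging over the remaining
coordinates in $M$. Colours are unaffected, and we obtain a trajectory of the
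type of the chain.

Conversely, let $\gamma$ be a solution. Apply Lemma~\ref{lem:cut}(i) to the
neighbourhoods given by Lemma~\ref{lem:in}(ii) and its mirror image. In each
overlap choose a time $y_j$ in both dense open sets. The points $\gamma(y_j)$
form a chain with the type of $\gamma$.

Take a shortest chain of that type. Its points increase for $\prec$, since its
connections can be realized. Give each $Q^j$ as state the type of the chain up
to and including $Q^j$. If $m>2NT$, then $N$ points of odd index have the same
state, and two of them, $Q^j$ and $Q^l$ with $l\ge j+2$, satisfy
$\mathrm{Short}$. Replace the part between them by that shortcut. The part up
to $Q^j$ already ends with an interval of the colour of $Q^j$, so appending the
shortcut does not change its type. Hence the state of $Q^l$ and the type of the
whole chain are unchanged, contradicting minimality. This completes the proof
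of Proposition~\ref{prop:int}.

\medskip
We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $\varphi$ be an $\RDFq$ formula that is admissible, that is, either linear
in its value and shape atoms or free of positive occurrences of convexity and
concavity. One can compute an EAR formula $\widehat\varphi$ that holds at
exactly those values of the numerical variables for which some $C^1$ functions
satisfy $\varphi$. In particular, satisfiability of admissible formulas is
decidable.
\end{theorem}

\begin{proof}
Steps 1 and 2 are equivalences up to existential quantification of the new
variables, and they create no positive convexity or concavity atom. For Step 3,
a $C^1$ function is monotone, convex or concave on $A$, strictly or not, if and
only if it is so on each elementary interval in $A$. Derivative bounds are
pointwise conditions, and the treatment of $\Theta$ is justified by (T1).

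In Step 4, a model restricts to solutions of the interval problems. Conversely,
solutions with matching jets glue to $C^1$ functions on $\R$ that satisfy the
alternative under consideration. Proposition~\ref{prop:int} and Tarski's
theorem finish the proof.
\end{proof}

Since the numerical variables are retained, the theorem also decides
conjunctions of a formula of class (a) with one of class (b), provided that
they share no function variable.

\section{Related Work and Conclusions}\label{sec:final}

\subsection{Related literature and complexity issues}

The closest results are those on $\RDF^+$ and $\RDF^*$ \cite{source,sum}, from
which we take the use of witnesses and of ordered domain variables. Both
languages lie in class (a). For $n\ge2$, the language $\RDF^n$ \cite{higher} is
not contained in ours, and it has neither point quantifiers nor products.

Our proof does not rely on the earlier algorithms, and it treats unbounded
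intervals differently. This matters for the formula stating that, on
$[a,+\infty[$, $f$ is strictly concave, $g$ is strictly convex and $f>g$, while
$D[f](a)=D[g](a)$. It is unsatisfiable, since $f-g\to-\infty$. Step~4 of
\cite{source}, as we read it, derives only a weak inequality between the two
derivatives at $a$, and so accepts it.

Friedman and Seress \cite{FS} decide certain statements about continuous
functions with restricted quantifier prefixes. Ratschan \cite{Rat} decides a
quantifier-free theory of values and derivatives of smooth functions. With
unrestricted real quantifiers his language is undecidable, and he detects
robustly satisfiable formulas. Theorem~\ref{thm:main} gives exact decisions for
quantified fragments in one variable, without robustness. Temporal properties
of trajectories among polyhedra, under polyhedral velocity constraints, are
studied in \cite{BFM}; that setting is related to our linear problems without
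convexity. Jiang and Luli \cite{JL} characterize the $C^m$ solvability of
univariate linear inequalities with semialgebraic coefficients and Nash
right-hand sides, using curve selection at exceptional points. They do not
consider monotonicity constraints or nested quantifiers. Our use of types
follows the composition method \cite{LL,BG}.

The algorithm contains exhaustive searches, and we give no bound on its running
time. No elementary bound is possible, even for linear formulas without shape
atoms. One can say that the zeros of $f$ are isolated and lie in $[0,1]$, hence
are finitely many. The signs of $g$ at those zeros then spell an arbitrary
finite word, and first-order satisfiability over finite words is not elementary
\cite{Stock}.

The restrictions on point variables cannot simply be dropped.

\begin{proposition}
Satisfiability is undecidable, already for linear formulas without convexity or
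concavity, if any one of the following kinds of atoms is added:
\emph{(i)} $D[f](\xi)=0$; \emph{(ii)} $f(\xi)=f(\eta)$;
\emph{(iii)} $\mathrm{Up}(f)_{[\xi,\eta]}$ and $\mathrm{Down}(f)_{[\xi,\eta]}$.
\end{proposition}

\begin{proof}
In each case some formula $C_f(\xi,\eta)$ says that $f$ is constant on
$[\xi,\eta]$. State that $g(0)=0$, that each zero of $g$ has a next and a
previous zero, and that consecutive zeros $\xi<\eta$ satisfy
\[
\bigvee_{i=0,1}\bigl(C_{f_i}(\xi,\eta)\wedge f_i(\xi)=\xi\wedge
f_i(\eta)=\eta-1\bigr).
\]
Consecutive zeros then differ by $1$, so the zero set of $g$ is $\mathbb Z$.
There is a model: take $g(x)=\sin\pi x$, and let $f_i$ be a $C^1$ function
equal to $m$ on $[m,m+1]$ for all $m\equiv i\pmod 2$. Adding the conjuncts
$g(u_1)=\dots=g(u_r)=0$ and a polynomial equation in $u_1,\dots,u_r$ encodes
Hilbert's tenth problem, which is undecidable \cite{Mat}.
\end{proof}

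\subsection{Conclusions}

The decidability of $\RDF^+$ persists when linear combinations and monadic
quantifiers of any depth are added. It persists with arbitrary products too,
provided that convexity and concavity occur only negatively. In both cases the
numerical parameters admitting a model form a computable semialgebraic set,
although the models themselves may have to oscillate infinitely often.

The two cases use different shortcuts. Chords preserve convexity but may leave
a curved stratum, whereas the arcs of Lemma~\ref{lem:arc} stay in the stratum
but give no control of second derivatives. For this reason the theorem makes no
claim about formulas that impose convexity and nonlinear constraints on the
same functions.

\begin{thebibliography}{99}\small

\bibitem{BFM} M. Benerecetti, M. Faella, F. Mogavero, Model checking linear
temporal properties on polyhedral systems, \emph{Proc. TIME 2024}.

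\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, \emph{Real Algebraic Geometry},
Springer, 1998.

\bibitem{BM} B. Bukh, J. Matou\v sek, Erd\H os--Szekeres-type statements:
Ramsey function and decidability in dimension 1, \emph{Duke Math. J.} 163
(2014).

\bibitem{BG} J. P. Burgess, Y. Gurevich, The decision problem for linear
temporal logic, \emph{Notre Dame J. Formal Logic} 26 (1985), 115--128.

\bibitem{sum} G. Buriola, D. Cantone, G. Cincotti, E. G. Omodeo,
G. T. Spart\`a, A decidable theory involving addition of differentiable real
functions, \emph{Theoret. Comput. Sci.} 940 (2023), 124--148.

\bibitem{higher} G. Buriola, D. Cantone, G. Cincotti, E. G. Omodeo,
G. T. Spart\`a, Some decidability issues concerning $C^n$ real functions,
\emph{CEUR Workshop Proc.} 3733 (2024).

\bibitem{source} G. Buriola, D. Cantone, G. Cincotti, E. G. Omodeo,
G. T. Spart\`a, Decision algorithms for fragments of real analysis. III: A
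theory of differentiable functions with (semi-)open intervals,
arXiv:2507.02742 (2025).

\bibitem{CCG} D. Cantone, G. Cincotti, G. Gallo, Decision algorithms for
fragments of real analysis. I. Continuous functions with strict convexity and
concavity predicates, \emph{J. Symbolic Comput.} 41 (2006).

\bibitem{CFOS} D. Cantone, A. Ferro, E. G. Omodeo, J. T. Schwartz, Decision
algorithms for some fragments of analysis and related areas, \emph{Comm. Pure
Appl. Math.} 40 (1987).

\bibitem{EP} A. J. Engler, A. Prestel, \emph{Valued Fields}, Springer, 2005.

\bibitem{FS} H. Friedman, \'A. Seress, Decidability in elementary analysis, I
and II, \emph{Adv. Math.} 76 (1989) and 79 (1990).

\bibitem{JL} F. Jiang, G. K. Luli, Semialgebraic $C^m$ solutions to a
univariate system of linear inequalities with Nash forcing, arXiv:2610.22772
(2026).

\bibitem{LL} H. L\"auchli, J. Leonard, On the elementary theory of linear
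order, \emph{Fund. Math.} 59 (1966).

\bibitem{LR} J.-M. Lion, J.-P. Rolin, Th\'eor\`eme de pr\'eparation pour les
fonctions logarithmico-exponentielles, \emph{Ann. Inst. Fourier} 47 (1997).

\bibitem{Mat} Yu. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press,
1993.

\bibitem{Miller} D. J. Miller, A preparation theorem for Weierstrass systems,
\emph{Trans. Amer. Math. Soc.} 358 (2006).

\bibitem{Paw} W. Paw\l ucki, Strict $C^p$-triangulations -- a new approach to
desingularization, \emph{J. Eur. Math. Soc.} 26 (2024).

\bibitem{Rat} S. Ratschan, Deciding predicate logical theories of real-valued
functions, \emph{Proc. MFCS 2023}; extended version arXiv:2306.16505.

\bibitem{Ros} J. G. Rosenstein, \emph{Linear Orderings}, Academic Press, 1982.

\bibitem{Stock} L. J. Stockmeyer, \emph{The Complexity of Decision Problems in
Automata Theory and Logic}, Ph.D. thesis, MIT, 1974.

\bibitem{Tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and
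Geometry}, University of California Press, 1951.

\end{thebibliography}
\end{document}
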